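# Online Paths to Stability for the Stable Roommates Problem and for 2-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable matching that is in use has to be repaired whenever preferences change or participants come and go. Garg and Hu showed how to make one repair of a stable marriage at the least distance, measured as the total change in ranks. We study a sequence of repairs, each made without knowledge of the later changes, in markets that need not be two-sided. We give a randomized polynomial-time algorithm that keeps an exactly stable matching through any sequence of solvable roommates instances on $n$ people with strict preferences. Against an oblivious adversary, its expected total distance is $O(\log^5 n)$ times that of the best sequence in hindsight. Every deterministic algorithm loses a factor $\Omega(n)$. The result follows from an algorithm with the same guarantee for keeping a satisfying assignment of a changing, satisfiable 2-CNF formula. We also determine which idempotent closure properties of Boolean sets allow a polylogarithmic ratio. If the cost is instead the number of people who change partners, and rankings may change, the best ratio lies between $\Omega(n)$ and $O(n\log n)$.

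## 1 Introduction

Stable matchings [12] are used to assign students to schools, jobs to machines and peers to one another. In the roommates problem, each of $n$ people ranks some of the others. A matching is stable if no two people prefer each other to their present situation. The marriage problem is the case with two sides. The book [15] treats both.

In most applications the instance keeps changing, and every change of the matching has a cost. Roth and Vande Vate [22] showed that a marriage market can return to stability by satisfying blocking pairs. Garg and Hu [14] asked for a return that stays close to the starting point. They represent a matching by its *proposal vector*, which lists the ranks of the partners. Their Algorithms $\alpha$, $\beta$ and $\gamma$ traverse the lattice of these vectors, and their Algorithm $\delta$ finds the stable vector at the least $L_1$ distance.

A system that runs for a long time makes many repairs, and a cheap repair now may force expensive ones later. We therefore ask how well the *total* distance can be controlled. Instances $I_1,I_2,\ldots$ arrive one at a time, and the algorithm must answer each with a stable matching. It is *$\rho$-competitive* if its expected total distance is at most $\rho$ times the least total distance, OPT, of any sequence of stable answers from the same start. The adversary is *oblivious*: the instances do not depend on the algorithm's random choices. Applying Algorithm $\delta$ at every step is not a good solution, since we show that every deterministic rule has ratio $\Omega(n)$.

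Earlier work mostly concerns few stages. Bredereck et al. [6] study a single repair. Bampis, Escoffier and Youssef [4] count divorces. They give an optimal online algorithm for two stages when men leave or women arrive, and they rule out a constant deterministic ratio for three stages.

General online methods give only polynomial ratios for our problem. Metrical task systems lose the squared logarithm of the number of states [7], and there are exponentially many matchings. Convex body chasing loses a factor linear in the dimension [2, 24], and this is necessary for general bodies [10]. Bhattacharya et al. [5] obtain logarithmic ratios for packing and covering constraints, but they allow small violations, whereas we require exact stability.

The roommates problem has a further difficulty. Its stable vectors are closed under medians [26], but not under minima and maxima, so there is no lattice to traverse. Median-closed sets are described by 2-CNF formulas, and convex hulls can say very little about them. Suppose that the constraints $a\ne b$, $b\ne c$ and $c\ne a$ are requested in turn, over and over. The point $(\frac12,\frac12,\frac12)$ lies in the hull of every request, yet no assignment can stay at rest. The closest result we know is that of Azar et al. [3], who keep a 2-coloring of a bipartite graph with ratio $O(\log n)$ when edges are only inserted.

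We use three algorithms. Algorithm $\zeta$ keeps a metric on the literals, which may move a great deal, and extracts from it weights that move little and nearly respect every clause. Algorithm $\eta$ makes the weights respect the clauses exactly. Algorithm $\theta$ rounds them. The main work is to construct one potential that is jointly concave in the metric and in a variable dual to the weights.

Several ingredients come from elsewhere. Algorithm $\zeta$ is a form of mirror descent, and its multiscale regularizer is in the spirit of [7]. Metrics on literals were used offline for 2-CNF deletion [1, 16]. Our kernels are Lipschitz partitions of unity, as in [18], balanced as in matrix scaling [25]. Algorithm $\eta$ adapts a transport potential of Cosson and Massoulié [11]. The rounding is correlated sampling with exponential clocks [9, 17].

The contributions are the following.

- For any sequence of satisfiable 2-CNF formulas on $m$ variables, Algorithm $\theta$ keeps a satisfying assignment and is $O(\log^5 m)$-competitive for the number of flips (Theorem 2).
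- Consequently, any sequence of solvable roommates instances with strict preferences can be followed with ratio $O(\log^5 n)$ for the distance between proposal vectors (Theorem 3). The ratio does not depend on the length of the sequence. It must be $\Omega(\log n)$ for randomized algorithms and $\Omega(n)$ for deterministic ones (Theorem 4).
- For the number of partner changes, the ratio is $O(\ell\log^5 n)$ if rankings are fixed and have length at most $\ell$ (Corollary 1). If rankings may change, it lies between $\Omega(n)$ and $O(n\log n)$ (Theorem 5).
- Suppose that requests are arbitrary nonempty subsets of $\{0,1\}^m$ closed under a fixed family of idempotent operations. The ratio is polylogarithmic if the family generates a near-unanimity operation, and is $\Omega(m^{1/4})$ otherwise (Theorem 6).

## 2 Proposal Vectors and Two-Literal Clauses

An *instance* gives each of $n$ people a strict ranking of some of the others. It also specifies which mutually listed pairs are *available*. Only available pairs can be matched or can block, and a listed partner is preferred to being single. Arrivals and departures are changes of availability. An instance is *solvable* if it has a stable matching, as every marriage instance does.

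The *proposal vector* $G$ of a matching has $G[i]$ equal to the position of $i$'s partner in $i$'s ranking. If $i$ is single, $G[i]$ is the length of the ranking plus one. We put $dist(G,G')=\|G-G'\|_1$. Encode $G$ by the $n(n-1)$ bits
$$y(G)_{i,k}=\mathbf 1[G[i]>k],\qquad 1\le k<n .$$
Then $dist(G,G')$ is the Hamming distance between $y(G)$ and $y(G')$.

**Lemma 1.** *For a solvable instance, one can compute in polynomial time a 2-CNF formula whose solutions are exactly the encodings of the stable proposal vectors.*

*Proof.* We use two standard facts [15]. The same people are single in all stable matchings. If two people are partners in one stable matching and not in a second, then exactly one of them prefers the second.

Given three stable matchings, give everyone the median of his or her three outcomes, as in [26]. By the two facts, this is a matching. If a pair blocked it, each member would prefer the other to two of the three outcomes, so the pair would block one of the three matchings. Hence the encodings are closed under coordinatewise majority. Such a set is the solution set of all clauses with at most two literals that hold on it [23].

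A clause fails to hold if some stable matching obeys two given bounds on ranks. To test this, forbid the pairs that violate the bounds and look for a stable matching that avoids them. This takes polynomial time [27]. Then check the bounds for people who are single. ∎

In a marriage instance we may keep only the men's bits, since a projection of a majority-closed set is majority-closed. This gives exactly the distance of [14].

From now on the input is an assignment $y_0$ and a sequence of satisfiable formulas $F_1,F_2,\ldots$. Let $V$ be the set of literals, including a false constant $o$ and its negation $\bar o$, and let $N=|V|$. We add unused variables so that $N$ exceeds a suitable absolute constant. A formula is a set of implications $a\Rightarrow b$ between literals that contains $\bar b\Rightarrow\bar a$ whenever it contains $a\Rightarrow b$.

We write $A\lesssim B$ for $A=O(B)$ with an absolute constant, and set
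$$J=\lceil4\log_2N\rceil,\qquad \Lambda=4J,\qquad \epsilon=\frac1{24J},\qquad r_j=2^{-j},\qquad R_j=5Jr_j\quad(0\le j\le J).$$
Let $\mathcal D$ be the polytope of pseudometrics $d$ on $V$ with $d_{vw}+d_{\bar vw}=\Lambda$ for all $v,w$. The *height* of a literal is $p_v=d_{ov}-\Lambda/2$, so $p_{\bar v}=-p_v$. Define
$$\mathcal D(F)=\{d\in\mathcal D:\ d_{ab}=p_b-p_a\text{ for every implication }a\Rightarrow b\text{ of }F\}.$$
An assignment $y$ gives the pseudometric $d^y_{vw}=\Lambda|y_v-y_w|$. It lies in $\mathcal D(F)$ when $y$ satisfies $F$.

## 3 A Concave Potential

A *state* is a triple $\xi=(d,u,z)$ with $d\in\mathcal D$, $u^j_c\in[-J,0]$ and $z_{vx}\in[-1,1]$, where $0\le j\le J$ and $c,v,x\in V$. The states form a polytope $X$, and those with $d\in\mathcal D(F)$ form $X(F)$.

At each scale, a literal $v$ has a distribution over nearby literals:
$$\lambda^j_{vc}=u^j_c-\frac{d_{vc}}{r_j},\qquad Z^j_v=\sum_ce^{\lambda^j_{vc}},\qquad P^j_{vc}=\frac{e^{\lambda^j_{vc}}}{Z^j_v}.$$
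The *load* of $c$ is $\mu^j_c=\sum_vP^j_{vc}$. The variables $u$ will keep the loads bounded. From $Z^j_v\ge e^{-J}$ and the triangle inequality,
$$P^j_{vc}\le e^{J-d_{vc}/r_j},\qquad P^j_{wc}\le e^{2d_{vw}/r_j}P^j_{vc}.\tag{1}$$
In particular,
$$P^j_{vc}\,e^{Jd_{vc}/R_j}\le e^{-3J}\quad\text{if }d_{vc}>R_j .\tag{2}$$

Let $\mathbb E_v$ denote expectation over independent literals $x\sim P^0_v$ and $c_j\sim P^j_v$ for $0\le j\le J$. Put $c_{-1}=o$. For $j<J$ and a triple $e=(x,c,c')$, let
$$\pi^j_v(e)=P^0_{vx}P^j_{vc}P^{j+1}_{vc'},\qquad M^j_e=\sum_v\pi^j_v(e),\qquad g^j_e=\frac1{M^j_e}\sum_vz_{vx}\pi^j_v(e).$$
Note that $|g^j_e|\le1$. Let $\kappa_{-1}=\kappa_0=1$ and $\kappa_i=J^{-1/2}$ for $i\ge1$, and let
$$\chi^j_v=\prod_{i=-1}^{j-1}\cosh\frac{\kappa_i(d_{vc_i}-d_{c_jc_i})}{R_j},\qquad Y^j_v=Z^0_v\cdots Z^j_v\;\mathbb E_v\chi^j_v .$$
Finally let $\Gamma(p)=\exp(14+8\arctan p)$. Then $4\le\Gamma\le e^{27}-1$, the derivatives $\Gamma'$ and $\Gamma''$ are bounded, and $\Gamma'\ge4\Gamma$ on $[-1,1]$.

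**Definition 1 (potential).** For a sufficiently large absolute constant $C$, let $\Phi=K-\epsilon Q+CJ^3\Psi$, where
$$K=\sum_v\Gamma(p_v)\,\mathbb E_vz_{vx},\qquad Q=r_J\sum_v\mathbb E_vz_{vx}^2+\sum_{j<J}r_j\sum_eM^j_e(g^j_e)^2,$$
$$\Psi=\sum_v\Big(-p_v^2+\sum_{j=0}^Jr_j\big(14u^j_v-\ln Z^j_v-\ln Y^j_v\big)\Big).$$

The *weights* of a state are $\psi=\nabla_z\Phi$. The term $K$ alone would give the weights $\Gamma(p_v)P^0_{vx}$. The term $Q$ lets them lag behind these values by a Lipschitz error, and $\Psi$ supplies curvature in $(d,u)$. Differentiation gives $\psi_{vx}=P^0_{vx}H_v(x)$, where
$$H_v(x)=\Gamma(p_v)-2\epsilon\Big(r_Jz_{vx}+\sum_{j<J}r_j\sum_{c,c'}P^j_{vc}P^{j+1}_{vc'}\,g^j_{xcc'}\Big).$$

**Lemma 2.** *In every state:*

*(a) $|H_v(x)-\Gamma(p_v)|\le1$ and $|H_v(x)-H_w(x)|\lesssim d_{vw}+r_J$.*

*(b) If $d_{ab}=p_b-p_a$ and $|p_a|,|p_b|\le1$, then $\psi_{ax}\le\psi_{bx}+N^{-4}$ for all $x$.*

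*Proof.* Fix $x$ and let $E_v=H_v(x)-\Gamma(p_v)$. Then $|E_v|\le4\epsilon\le1$. By (1), the laws of $(c_j,c_{j+1})$ for $v$ and for $w$ are within a factor $e^{6d_{vw}/r_j}$ of each other. Their $L_1$ distance is therefore at most $12d_{vw}/r_j$. Hence $|E_v-E_w|\le d_{vw}+r_J$, which gives (a).

For (b), write $D=d_{ab}$. We have $\Gamma(p_b)\ge e^{4D}\Gamma(p_a)$, so
$$H_b(x)-e^{2D}H_a(x)\ge4(e^{4D}-e^{2D})-(e^{2D}-1)-D-r_J\ge-r_J .$$
Multiply by $P^0_{bx}$, and use $e^{2D}P^0_{bx}\ge P^0_{ax}$ and $r_J\le N^{-4}$. ∎

Expand each $\cosh$ as the mean of two exponentials. Then $Y^j_v$ is a sum of exponentials of affine functions of $(d,u)$, indexed by $c_0,\ldots,c_j$ and by one sign for each factor. Normalizing the terms of this sum gives a distribution $\widetilde{\Pr}{}^j_v$, the *tilted law*.

**Lemma 3.** *Under the tilted law, $(c_0,\ldots,c_j)$ has density at least $1/5$ with respect to its law under $\mathbb E_v$. For $0\le i\le j$ and every $c$,*
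$$\sum_v\widetilde{\Pr}{}^j_v[c_i=c]\le5\mu^i_c+\tfrac12 .$$

*Proof.* The density is $\chi^j_v/\mathbb E_v\chi^j_v$, and $\chi^j_v\ge1$. We have $|d_{vc_i}-d_{c_jc_i}|\le d_{vc_j}$, $\sum_i\kappa_i^2\le3$ and $\sum_i\kappa_i\le J$. If $d_{vc_j}\le R_j$, then $\cosh t\le e^{t^2/2}$ gives $\chi^j_v\le e^{3/2}<4.5$. In every case $\chi^j_v\le e^{Jd_{vc_j}/R_j}$. By (2), the values of $c_j$ with $d_{vc_j}>R_j$ thus contribute at most $Ne^{-3J}\le1/(2N)$ to $\mathbb E_v\chi^j_v$. Therefore $1\le\mathbb E_v\chi^j_v\le5$ and $\widetilde{\Pr}{}^j_v[c_i=c]\le5P^i_{vc}+1/(2N)$. ∎

The next lemma is the heart of the paper.

**Lemma 4.** *$\Phi$ is concave on $X$.*

*Proof.* Fix a state and a line through it, and let dots denote derivatives along the line. The implied constants in this proof do not depend on $C$. Put
$$s^j_{vc}=\frac{\dot P^j_{vc}}{P^j_{vc}}=\dot\lambda^j_{vc}-\mathbb E_v\dot\lambda^j_{vc_j},\qquad I^j_v=\mathbb E_v(s^j_{vc_j})^2,\qquad T^i_{vw}=\mathbb E_v(\dot d_{vc_i}-\dot d_{wc_i})^2 .$$
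Thus $T^{-1}_{vw}=(\dot p_v-\dot p_w)^2$. Define
$$\mathcal I=\sum_v\Big(\dot p_v^2+\sum_jr_jI^j_v\Big),\qquad \mathcal T=\sum_{v,j}\frac1{r_j}\sum_{w:\,d_{vw}\le R_j}P^j_{vw}\sum_{i=-1}^{j-1}\kappa_i^2T^i_{vw}.$$
We prove that
$$\mathcal I+J^{-2}\mathcal T\lesssim-\ddot\Psi\qquad\text{and}\qquad\ddot K-\epsilon\ddot Q\le O(J^2\mathcal I+J\mathcal T).\tag{3}$$
Together these give $\ddot\Phi\le0$ for large $C$.

*Step 1: the curvature of $\Psi$.* Consider the logarithm of a sum of exponentials of affine functions. Its second derivative is the variance of the derivative of the exponent, under the normalized terms. For $\ln Z^j_v$ this variance is $I^j_v$.

For $\ln Y^j_v$ it is at least the expected variance conditional on $c_0,\ldots,c_j$. Given these literals, the signs are independent, and the sign of a factor $\cosh t$ has variance $\cosh^{-2}t$. If $d_{vc_j}\le R_j$, every argument has $|t|\le1$, so each sign has variance at least $0.4$. By Lemma 3, the second derivative of $\ln Y^j_v$ is at least
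$$\frac{0.08}{R_j^2}\sum_{w:\,d_{vw}\le R_j}P^j_{vw}\sum_{i=-1}^{j-1}\kappa_i^2T^i_{vw}.$$
Since $r_j/R_j^2=1/(25J^2r_j)$, the first part of (3) follows.

*Step 2: the second derivatives of $K$ and $Q$.* Fix $j<J$ and $e=(x,c,c')$, and drop these indices. Let
$$S=\sum_vz_{vx}\pi_v,\qquad A=A^j_e=\sum_v\dot z_{vx}\pi_v,\qquad \sigma_v=s^0_{vx}+s^j_{vc}+s^{j+1}_{vc'}.$$
Then $\dot\pi_v=\pi_v\sigma_v$ and $\ddot\pi_v=\pi_v(\sigma_v^2-\bar\sigma_v^2)$, where $\bar\sigma_v^2=I^0_v+I^j_v+I^{j+1}_v$ is the mean of $\sigma_v^2$. The second derivative of $Mg^2=S^2/M$ is
$$\frac{2(\dot S-g\dot M)^2}M+2g\ddot S-g^2\ddot M=\frac2M\Big(A+\sum_v(z_{vx}-g)\pi_v\sigma_v\Big)^2+4g\sum_v\dot z_{vx}\pi_v\sigma_v+\sum_v(2gz_{vx}-g^2)\ddot\pi_v .$$
By $2(a+b)^2\ge a^2-2b^2$ and Cauchy–Schwarz, the first term on the right is at least $A^2/M-8\sum_v\pi_v\sigma_v^2$. The last term is at least $-3\sum_v\pi_v(\sigma_v^2+\bar\sigma_v^2)$. Summed over $e$, and over $j$ with weights $r_j$, these negative terms total $O(\mathcal I)$.

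Direct differentiation shows that the first summand of $Q$ has second derivative
$$r_J\sum_v\mathbb E_v[2\dot z_{vx}^2+4\dot z_{vx}z_{vx}s^0_{vx}]+O(\mathcal I),$$
and that
$$\ddot K=2\sum_v\mathbb E_v\big[\dot z_{vx}\big(\Gamma(p_v)s^0_{vx}+\Gamma'(p_v)\dot p_v\big)\big]+O(\mathcal I).$$
Collecting the terms that are linear in $\dot z$, we obtain
$$\ddot K-\epsilon\ddot Q\le2\sum_v\mathbb E_v[\dot z_{vx}f_v(x)]-\epsilon\mathcal Z+O(\mathcal I),\tag{4}$$
where
$$\mathcal Z=r_J\sum_v\mathbb E_v\dot z_{vx}^2+\sum_{j<J}r_j\sum_e\frac{(A^j_e)^2}{M^j_e},\qquad f_v=h^*_v-2\epsilon\sum_{i=0}^{J-1}h^i_v,$$
$$h^*_v(x)=s^0_{vx}H_v(x)+\Gamma'(p_v)\dot p_v,\qquad h^i_v(x)=r_i\sum_{c,c'}P^i_{vc}P^{i+1}_{vc'}\,g^i_{xcc'}\,(s^i_{vc}+s^{i+1}_{vc'}).$$

*Step 3: telescoping over the scales.* For each $j$, keep only the parts of $f$ whose scale is at least $R_j$:
$$f^j_w=\mathbf 1[R_j\le1]\,h^*_w-2\epsilon\sum_{i:\,R_j\le r_i}h^i_w .$$
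Let $\mathcal E_j=\sum_v\mathbb E_v(f_v(x)-f^j_{c_j}(x))^2$ and $\mathcal E=\sum_{j=0}^J\mathcal E_j/r_j$. Since $f^0=0$,
$$\sum_v\mathbb E_v[\dot z_{vx}f_v(x)]=\sum_v\mathbb E_v\big[\dot z_{vx}\big(f_v(x)-f^J_{c_J}(x)\big)\big]+\sum_{j<J}\ \sum_{e=(x,c,c')}A^j_e\big(f^{j+1}_{c'}(x)-f^j_c(x)\big).$$
Moreover $\sum_eM^j_e(f^{j+1}_{c'}(x)-f^j_c(x))^2\le2\mathcal E_j+2\mathcal E_{j+1}$. By Cauchy–Schwarz, the displayed quantity is at most $\sqrt{3\mathcal Z\mathcal E}$. So (4) yields
$$\ddot K-\epsilon\ddot Q\le3\mathcal E/\epsilon+O(\mathcal I).$$
It remains to show that $\mathcal E\lesssim J\mathcal I+\mathcal T$.

*Step 4: the bound on $\mathcal E$.* By Lemma 2(a) and Cauchy–Schwarz,
$$\mathbb E_vh^*_v(x)^2\lesssim I^0_v+\dot p_v^2,\qquad h^i_v(x)^2\le r_i^2(I^i_v+I^{i+1}_v).\tag{5}$$

Next we compare two close literals. Suppose that $d_{vw}\le2r_i$. Let $\rho_c=P^i_{wc}/P^i_{vc}$ and $\Delta_c=(\dot d_{vc}-\dot d_{wc})/r_i$. By (1), $|\rho_c-1|\lesssim d_{vw}/r_i$. Since $s^i_v$ has mean zero under $P^i_v$,
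$$s^i_{wc}-s^i_{vc}=\Delta_c-\mathbb E_v\big[\rho_{c_i}\Delta_{c_i}+(\rho_{c_i}-1)s^i_{vc_i}\big].$$
Consequently
$$r_i^2\,\mathbb E_v(s^i_{wc_i}-s^i_{vc_i})^2\lesssim d_{vw}^2I^i_v+T^i_{vw}.\tag{6}$$

If $d_{vw}\le r_i$, passing from $h^i_v$ to $h^i_w$ multiplies each probability by $1+O(d_{vw}/r_i)$. It also changes $s^i$ and $s^{i+1}$ by amounts bounded in (6). Hence
$$(h^i_v(x)-h^i_w(x))^2\lesssim d_{vw}^2(I^i_v+I^{i+1}_v)+T^i_{vw}+T^{i+1}_{vw}.\tag{7}$$
If $d_{vw}\le1$, then (6), Lemma 2(a) and the bounds on $\Gamma'$ and $\Gamma''$ give
$$\mathbb E_v(h^*_v(x)-h^*_w(x))^2\lesssim(d_{vw}+r_J)^2(I^0_v+\dot p_v^2)+T^0_{vw}+T^{-1}_{vw}.\tag{8}$$

Consider the terms of $\mathcal E_j$ with $c_j=w$ and $d_{vw}\le R_j$. Apply (7) and (8) to the parts kept in $f^j$, and (5) to the others. Note that $R_j\le r_i$ implies $i+1<j$. Cauchy–Schwarz over $i$ costs a factor $J$, and $\epsilon^2J\le1/J\le\kappa_i^2$. Thus
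$$\mathbb E_v(f_v(x)-f^j_w(x))^2\lesssim\min(1,R_j)^2\dot p_v^2+\sum_{i=0}^{J-1}\min(r_i,R_j)^2(I^i_v+I^{i+1}_v)+\sum_{i=-1}^{j-1}\kappa_i^2T^i_{vw}.$$
Summing two geometric series gives $\sum_j\min(r_i,R_j)^2/r_j\lesssim Jr_i$. So these terms contribute $O(J\mathcal I+\mathcal T)$ to $\mathcal E$.

Finally let $d_{vw}>R_j$. By (5), both $\mathbb E_vf_v(x)^2$ and $\mathbb E_wf^j_w(x)^2$ are $O(\mathcal I)$. The function $f^j$ vanishes unless $R_j\le1$. In that case, replacing $\mathbb E_w$ by $\mathbb E_v$ costs a factor at most $e^{2d_{vw}}\le e^{Jd_{vw}/R_j}$. By (2), all such terms contribute $O(2^JN^2e^{-3J}\mathcal I)=O(\mathcal I)$ to $\mathcal E$. This proves (3). ∎

Call a state *balanced* if $\langle\nabla_u\Phi(\xi),u'-u\rangle\le r_J/2$ for every $u'$ with entries in $[-J,0]$.

**Lemma 5.** *At a balanced state $\xi$, any two assignments $y,y'$ satisfy*
$$|\langle\nabla_d\Phi(\xi),d^y-d^{y'}\rangle|\lesssim J^5\|y-y'\|_1 .$$

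*Proof.* In a direction with $\dot z=0$, the derivative of $M_eg_e^2$ is $\sum_v(2g_ez_{vx}-g_e^2)\dot\pi_v(e)$. Also $\sum_c|\dot P^j_{vc}|\le2\mathbb E_v|\dot\lambda^j_{vc_j}|$. It follows that
$$|\dot K|+|\dot Q|\lesssim\sum_v\Big(|\dot p_v|+\sum_jr_j\,\mathbb E_v|\dot\lambda^j_{vc_j}|\Big).\tag{9}$$

We first bound the loads. We have
$$\frac{\partial\Psi}{\partial u^i_c}=r_i(14-\mu^i_c)-\sum_{j\ge i}r_j\sum_v\widetilde{\Pr}{}^j_v[c_i=c].$$
By (9), the corresponding derivative of $K-\epsilon Q$ is $O(r_i\mu^i_c)$. For large $C$, Lemma 3 therefore gives
$$13-12\mu^i_c\ \le\ \frac1{CJ^3r_i}\frac{\partial\Phi}{\partial u^i_c}\ \le\ 14-\tfrac12\mu^i_c .\tag{10}$$

Fix $i$ and let $c$ minimize $u^i_c+\ln Z^i_c$. Since $d$ is symmetric, $P^i_{vc}\le P^i_{cv}$ for all $v$, so $\mu^i_c\le1$. The middle term of (10) is then at least $1$. Raising $u^i_c$ to $0$ in the definition of balance shows that $u^i_c\ge-1/2$. For every $v$,
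$$u^i_v+\ln N\ge u^i_v+\ln Z^i_v\ge u^i_c+\ln Z^i_c\ge2u^i_c\ge-1 .$$
Hence every $u^i_v$ can be lowered by $1$ within its range. By balance, the middle term of (10) is at least $-1/2$ for every literal. So all loads are at most $29$.

By linearity we may assume that $y$ and $y'$ differ in one variable. Let $W$ consist of its two literals, and take $\dot d=d^y-d^{y'}$ and $\dot u=\dot z=0$. Then $|\dot d_{vc}|\le\Lambda$, and $\dot d_{vc}=0$ unless $\{v,c\}$ meets $W$. The probability that $\{v,c_i\}$ meets $W$, summed over $v$, is $O(1)$. By Lemma 3 the same holds under the tilted laws.

The derivatives of $\sum_v\ln Z^j_v$ and $\sum_v\ln Y^j_v$ are thus bounded in absolute value by
$$O(\Lambda)\Big(\sum_{i=0}^j\frac1{r_i}+\frac1{R_j}\sum_i\kappa_i\Big)=O(\Lambda/r_j).$$
The derivative of $\sum_vp_v^2$ is $O(\Lambda^2)$. Hence $|\dot\Psi|\lesssim J^2$, and (9) gives $|\dot K|+|\dot Q|\lesssim J^2$. ∎

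## 4 Algorithm $\zeta$: Fractional Traversal

Algorithm $\zeta$ subtracts from $\Phi$ its tangent at the previous state, and maximizes the remainder over the states allowed by the new formula. We write $w_t=\nabla_d\Phi(\xi_t)$ and $\psi_t=\nabla_z\Phi(\xi_t)$, and we allow a tolerance $\tau_t=r_J/(2(t+1)^2)$.

> **input:** an assignment $y_0$ and satisfiable formulas $F_1,F_2,\ldots$
> **output:** states $\xi_t=(d_t,u_t,z_t)$ and their weights $\psi_t$
>
> (0) Choose $\xi_0=(d^{y_0},u_0,0)$ so that $\langle\nabla_u\Phi(\xi_0),u-u_0\rangle\le\tau_0$ for all admissible $u$.
> (1) When $F_t$ arrives, let $\Phi_t(d,u,z)=\Phi(d,u,z)-\langle w_{t-1},d\rangle-\langle\psi_{t-1},z\rangle$.
> (2) Choose $\xi_t\in X(F_t)$ so that $\langle\nabla\Phi_t(\xi_t),\xi-\xi_t\rangle\le\tau_t$ for all $\xi\in X(F_t)$.

**Fig. 1.** Algorithm $\zeta$.

Exact maximizers meet the conditions in lines (0) and (2). Every $\xi_t$ is balanced.

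**Theorem 1.** *For every $T$, the weights of Algorithm $\zeta$ satisfy*
$$\sum_{t=1}^T\|\psi_t-\psi_{t-1}\|_1\lesssim J^5\,\mathrm{OPT}+1 .$$

*Proof.* Let $y_0,\ldots,y_T$ be an optimal sequence. Put
$$b_t=\Phi(\xi_t)-\langle w_t,d_t\rangle-\langle\psi_t,z_t\rangle,\qquad B_t(y)=b_t+\langle w_t,d^y\rangle .$$
By Lemma 4 and the tolerance in the coordinates $u$, every state satisfies
$$\Phi(d,u,z)\le b_t+\langle w_t,d\rangle+\langle\psi_t,z\rangle+\tau_t .\tag{11}$$
Taking (11) at time $t-1$ gives $\Phi_t(\xi_t)\le b_{t-1}+\tau_{t-1}$. Now apply line (2) to $\xi=(d^{y_t},u_t,z)$:
$$\langle w_t-w_{t-1},d^{y_t}\rangle+\langle\psi_t-\psi_{t-1},z\rangle\le\Phi_t(\xi_t)-b_t+\tau_t\le b_{t-1}-b_t+\tau_{t-1}+\tau_t .$$
Choosing $z$ to be the sign vector of $\psi_t-\psi_{t-1}$, we get
$$\|\psi_t-\psi_{t-1}\|_1\le B_{t-1}(y_t)-B_t(y_t)+\tau_{t-1}+\tau_t .$$

Sum over $t$. By Lemma 5, replacing each $B_{t-1}(y_t)$ by $B_{t-1}(y_{t-1})$ costs $O(J^5)\,\mathrm{OPT}$ in total. The sum then telescopes to $B_0(y_0)-B_T(y_T)$, plus tolerances of total size $O(1)$. Replacing $B_T(y_T)$ by $B_T(y_0)$ costs a further $O(J^5)\,\mathrm{OPT}$. Finally, (11) gives $B_0(y_0)=\Phi(\xi_0)\le B_T(y_0)+\tau_T$. ∎

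### 4.1 An Efficient Implementation of Algorithm $\zeta$

The polytope $X(F_t)$ has polynomially many variables and constraints. The function $\Phi$ and its gradient can be evaluated to any given number of bits in polynomial time, because $\mathbb E_v\chi^j_v$ factors over $i$ once $c_j$ is fixed.

The formulas in the proof of Lemma 4 bound the second derivatives of $\Phi$ by $N^{O(1)}$. Here we use $(A^j_e)^2/M^j_e\le\sum_v\pi^j_v(e)\dot z_{vx}^2$. If a point violates line (2), a short step towards the violating $\xi$ therefore gains at least $\tau_t^2/N^{O(1)}$. So it suffices to maximize the concave function $\Phi_t$ to within such an error. The ellipsoid method does this in time polynomial in $N$ and $\log(t+1)$. Line (0) is handled in the same way.

The weights passed on to the later algorithms may be rounded to dyadic rationals within $\tau_t/N^3$. This adds $O(1)$ to their total movement, and the constants below leave room for the error.

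## 5 Algorithm $\eta$: Restoring the Order

Lemma 2(b) has an additive error. Although it is small, we cannot correct it afresh at each step, because the number of steps may be arbitrarily large compared with OPT. Algorithm $\eta$ corrects it lazily.

For $\phi\in[0,1]^V$, sort the entries as
$$1=\phi^{(0)}\ge\phi^{(1)}\ge\cdots\ge\phi^{(N)}\ge\phi^{(N+1)}=0 .$$
The *gaps* $\gamma_k=\phi^{(k)}-\phi^{(k+1)}$ form a distribution on $\{0,\ldots,N\}$. If $V_k$ is the set of the first $k$ literals in this order, then $\phi=\sum_k\gamma_k\mathbf 1_{V_k}$. Let $\mathcal W$ be the transport distance on $\{0,\ldots,N\}$ with cost $|k-k'|$. Put $\nu=2N^{-3}$ and $s=1-(N+1)\nu$.

> **input:** vectors $\phi_0,\phi_1,\ldots\in[0,1]^V$
> **output:** vectors $\hat\phi_0,\hat\phi_1,\ldots\in[0,1]^V$
> **invariant:** $q$ is a distribution on $\{0,\ldots,N\}$ with $sq_k\le\max(\gamma_k-\nu,0)$ for all $k$
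>
> (0) Choose any $q$ that meets the invariant for $\phi_0$.
> (1) Move $\phi$ from $\phi_{t-1}$ to $\phi_t$ in $N^3$ equal steps, performing (2) and (3) after each.
> (2) Take an optimal transport from $sq+\nu\mathbf 1$ to the new gaps $\gamma$ that leaves their common mass in place.
> (3) From each $k$ with $sq_k+\nu>\gamma_k$, move mass $\min(sq_k,\ sq_k+\nu-\gamma_k)$ of $sq$ along this transport.
> (4) At each time $t\ge0$, return $\hat\phi_t=\sum_kq_k\mathbf 1_{V_k}$.

**Fig. 2.** Algorithm $\eta$.

**Lemma 6.** *The output of Algorithm $\eta$ has the following properties.*

*(a) If $\phi_t(a)\le\phi_t(b)+\nu$, then $\hat\phi_t(a)\le\hat\phi_t(b)$.*

*(b) $\|\hat\phi_t-\phi_t\|_\infty\le(N+1)\nu$, and entries equal to $0$ or $1$ are unchanged.*

*(c) $\sum_t\|\hat\phi_t-\hat\phi_{t-1}\|_1\le2\sum_t\|\phi_t-\phi_{t-1}\|_1+O(1/N)$.*

*Proof.* Line (0) is possible because $\sum_k\max(\gamma_k-\nu,0)\ge s$. After line (3), a position that had a surplus has $sq_k=\max(\gamma_k-\nu,0)$, and every other position has $sq_k+\nu\le\gamma_k$. So the invariant holds.

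By the invariant, $q$ is supported on gaps larger than $\nu$, which proves (a). It also gives $s\hat\phi\le\phi$ and $s(1-\hat\phi)\le1-\phi$, which proves (b).

For (c), use the potential $\mathcal W(sq+\nu\mathbf 1,\gamma)$. Its initial value is at most $N(N+1)\nu=O(1/N)$. When $\phi$ moves, the gaps move in $\mathcal W$ by the $L_1$ distance between the sorted vectors. This is at most the $L_1$ movement of $\phi$. When line (3) changes $q$ to $q'$, it carries out part of an optimal transport, so the potential drops by at least $s\mathcal W(q,q')$.

One step moves each entry of $\phi$ by at most $\nu/2$. It therefore leaves unchanged every set $V_k$ with $q_k>0$. Hence $\sum_kq_k\mathbf 1_{V_k}$ moves by $\mathcal W(q,q')$ in that step. Since $s\ge1/2$, (c) follows. ∎

## 6 Algorithm $\theta$: Online Path to Stability

Algorithm $\theta$ first settles the literals whose heights are far from zero. Each remaining variable samples a reference literal $x$, and takes the side to which $x$ gives more weight. The same random numbers are used at all times.

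> **input:** an assignment $y_0$ and satisfiable formulas $F_1,F_2,\ldots$
> **output:** a satisfying assignment of each $F_t$
>
> (0) Draw, once and independently, $U$ uniform in $(0,1)$ and a unit exponential variable $E_x$ for each $x\in V$.
> (1) At each time, obtain $\psi$ from Algorithm $\zeta$. Let $\alpha_v$ be $\sum_x\psi_{vx}-\Gamma(0)-2$, truncated to $[0,1]$.
> (2) Run one copy of Algorithm $\eta$ on $\alpha$ to get $\hat\alpha$. For each $x$, run one copy on $(e^{-27}\psi_{vx})_{v\in V}$ and multiply by $e^{27}$ to get $\hat\psi_{vx}$.
> (3) If $\hat\alpha_v>U$, make $v$ true and $\bar v$ false.
> (4) Let $\omega_{vx}=\hat\psi_{vx}-\hat\psi_{\bar vx}$. Make a remaining literal $v$ true if $\max_x\omega_{vx}/E_x>\max_x\omega_{\bar vx}/E_x$, and false otherwise.

**Fig. 3.** Algorithm $\theta$.

**Lemma 7.** *We always have $\sum_x|\omega_{vx}|\ge1$. With probability one, Algorithm $\theta$ returns $y_0$ at time $0$ and a satisfying assignment of $F_t$ at each time $t\ge1$.*

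*Proof.* Let $B=\{x:d_{vx}<\Lambda/2\}$. By (1), $P^0_{vx}\le e^{-J}$ outside $B$. Since $d_{vx}+d_{\bar vx}=\Lambda$, also $P^0_{\bar vx}\le e^{-J}$ inside $B$. We have $3\le H\le e^{27}$, so Lemma 6(b) gives
$$\sum_{x\in B}\omega_{vx}\ge3-O(Ne^{-J})-O(N^2\nu)\ge1 .$$
Almost surely a unique $x$ maximizes $|\omega_{vx}|/E_x$. Because $\omega_{\bar vx}=-\omega_{vx}$, line (4) gives $v$ and $\bar v$ opposite values, according to the sign of this $\omega_{vx}$.

By Lemma 2(a), $\sum_x\psi_{vx}$ is within $1$ of $\Gamma(p_v)$. Thus $\alpha_v=\hat\alpha_v=0$ if $p_v\le0$, and $\alpha_v=\hat\alpha_v=1$ if $p_v\ge1$. It follows that line (3) is consistent and treats the constants correctly. It returns $y_0$ at time $0$, and it leaves only literals with $|p_v|<1$.

Let $a\Rightarrow b$ belong to $F_t$, so that $p_a\le p_b$. If $p_a\le0$ or $p_b\ge1$, then $\alpha_a\le\alpha_b$. Otherwise Lemma 2(b) gives $\alpha_a\le\alpha_b+N^{-3}$. In both cases $\hat\alpha_a\le\hat\alpha_b$ by Lemma 6(a). Likewise $\hat\alpha_{\bar b}\le\hat\alpha_{\bar a}$.

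Suppose that $a$ is true and $b$ is false. By these two inequalities, neither value was set in line (3). Lemmas 2(b) and 6(a) then apply to both $a\Rightarrow b$ and $\bar b\Rightarrow\bar a$. They give $\omega_{ax}\le\omega_{bx}$ for all $x$. Hence
$$\max_x\frac{\omega_{bx}}{E_x}\ge\max_x\frac{\omega_{ax}}{E_x}>\max_x\frac{\omega_{\bar ax}}{E_x}\ge\max_x\frac{\omega_{\bar bx}}{E_x},$$
so $b$ is true. This is a contradiction. ∎

**Theorem 2.** *Given an initial assignment and a sequence of satisfiable 2-CNF formulas on $m\ge2$ variables, chosen by an oblivious adversary, a randomized online algorithm can keep a satisfying assignment with $O(\log^5m)\,\mathrm{OPT}$ flips in expectation. Step $t$ takes expected time polynomial in $m$ and $\log(t+1)$.*

*Proof.* The vectors $\hat\alpha$ and $\omega$ are deterministic. Fix a literal $v$, and mark the values at the next time with primes. The outcome of line (3) for $v$ changes with probability at most $|\hat\alpha_v-\hat\alpha'_v|+|\hat\alpha_{\bar v}-\hat\alpha'_{\bar v}|$.

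For line (4), let $\overline\omega_x=\max(|\omega_{vx}|,|\omega'_{vx}|)$. Let $\underline\omega_x$ be the minimum of these two absolute values if the signs agree, and $0$ otherwise. Consider the event that
$$\underline\omega_x/E_x>\overline\omega_{x'}/E_{x'}\quad\text{for all }x'\ne x .$$
It has probability at least $\underline\omega_x/\sum_{x'}\overline\omega_{x'}$. These events are disjoint, and on each of them the comparison in line (4) has the same outcome at both times. By Lemma 7, that outcome therefore changes with probability at most
$$\frac{\sum_x(\overline\omega_x-\underline\omega_x)}{\sum_x\overline\omega_x}\le\sum_x|\omega_{vx}-\omega'_{vx}| .$$

Sum over literals and times, and apply Lemma 6(c) to the $N+1$ copies of Algorithm $\eta$. The movement of $\alpha$ is at most that of $\psi$. By Theorem 1, the expected number of flips is $O(J^5\,\mathrm{OPT}+1)$.

To remove the additive term, stay at $y_0$ until the first formula that it violates, and start Algorithm $\theta$ there. The optimum for the remaining formulas is at least $1$, and is at most OPT by the triangle inequality.

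The time bound follows from Section 4.1, with the bits of the random numbers generated as they are needed. ∎

Lemma 1 and Theorem 2 give our main result on stable matchings.

**Theorem 3.** *Consider any sequence of solvable roommates instances on $n$ people with strict preferences, chosen by an oblivious adversary. Rankings and available pairs may change arbitrarily. A randomized online algorithm returns a stable matching of every instance, with expected total distance $O(\log^5n)\,\mathrm{OPT}$. Step $t$ takes expected time polynomial in $n$ and $\log(t+1)$.*

Let $ch(M,M')$ be the number of people whose partners differ in the matchings $M$ and $M'$. If the rankings are fixed and have length at most $\ell$, then $ch\le dist\le\ell\cdot ch$. Since the algorithm is competitive against every sequence of stable matchings, we obtain the following.

**Corollary 1.** *In Theorem 3, suppose that the rankings are fixed and have length at most $\ell$, so that only availability changes. Then the algorithm is $O(\ell\log^5n)$-competitive for the cost $ch$.*

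## 7 Lower Bounds and Changes of Partner

The lower bounds in this section and the next allow unlimited computation and an additive term that depends on the size of the instance.

**Theorem 4.** *For either cost, $dist$ or $ch$, every deterministic algorithm has ratio $\Omega(n)$, and every randomized algorithm has ratio $\Omega(\log n)$. This holds even for marriage instances with fixed rankings of length at most three.*

*Proof.* For $1\le i\le k$, gadget $i$ has men $a_i,a_i'$ and women $b_i,b_i'$. Its state $0$ is $\{a_ib_i,a_i'b_i'\}$, and its state $1$ is $\{a_ib_i',a_i'b_i\}$. Men rank their partners in state $0$ first and those in state $1$ last. Women do the reverse.

Add a man $a_0'$ and a woman $b_{k+1}'$. Add the pairs $a_{i+1}b_i$ for $1\le i<k$, and the *optional* pairs $a_i'b_{i+1}'$ for $0\le i\le k$. Members of gadgets rank these added partners in the middle. In the *base instance*, only the optional pairs are unavailable.

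Let *position $i$* be the matching with the first $i$ gadgets in state $1$ and the rest in state $0$. All positions are stable in the base instance, so every stable matching of that instance covers all the gadgets. Such a matching cannot use $a_{i+1}b_i$, since this is the only available pair leaving the first $i$ gadgets. That pair blocks exactly when gadget $i+1$ is in state $1$ and gadget $i$ is in state $0$. Thus the stable matchings are exactly the $k+1$ positions. Moving between positions $i$ and $i'$ costs $\Theta(|i-i'|)$.

Optional pair $i$ blocks position $i$ and no other position. A *request for $i$* makes this pair available for one step, and then restores the base instance.

Consider an evader on the path $0,\ldots,k$ who must avoid each requested point. An offline evader gives a sequence of stable matchings of proportional cost. Conversely, an online algorithm gives an online evader. After a request for $i$, the evader takes the algorithm's position, or a neighboring point if that position is $i$. In the latter case the algorithm paid at least $1$ during the request. So the evader's cost is at most a constant times the algorithm's.

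The evader problem is the $k$-server problem on $k+1$ points. On every metric space its deterministic ratio is at least $k$ [20], and its randomized ratio is $\Omega(\log k)$ [8]. ∎

The next theorem shows why distance between proposal vectors is the tractable cost when rankings change. We use Gallager's codes [13]. There are constants $w$ and $\beta>0$ such that, for all large lengths $m$ divisible by a fixed constant, some binary linear code has dimension and minimum distance at least $\beta m$. It is defined by at most $m$ parity checks of size at most $w$, which together cover all the bits.

**Theorem 5.** *If rankings may change, every randomized algorithm has ratio $\Omega(n)$ for the cost $ch$, even on marriage instances with rankings of bounded length. With unlimited computation, ratio $O(n\log n)$ is achievable on all sequences of solvable roommates instances.*

*Proof.* Fix a prime $q\ge2^w$. We represent a variable $A$ with values in $\mathbb Z_q$ by men $A_i$ and women $A_i'$, for $i\in\mathbb Z_q$. The value $s$ is the *shift* that matches each $A_i$ to $A'_{i+s}$. Given any order on the shifts, let the men rank in that order and the women in the reverse order.

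Every shift is stable, and we claim that nothing else is. In a stable matching, let $s$ be the last shift that some couple uses. If $s$ is first in the order, all couples use it. Otherwise let $s^-$ be its predecessor, and suppose that $A_i$ uses $s$. By stability, $A'_{i+s^-}$ uses $s^-$ or $s$. She is not matched to $A_i$, so she uses $s$, and so does $A_{i+s^--s}$. As $q$ is prime, everyone uses $s$.

One instance can forbid any one combination $A=a$, $B=b$. Put $a$ last in the order for $A$, and $b$ first in the order for $B$. Add the pair $A_0B_0'$, ranked next to last by both. This pair blocks just that combination. No stable matching contains it, because all stable matchings are perfect and it is the only pair between different variables.

Take a variable for each bit of the code and one for each check. For each bit of each check, forbid all combinations except a satisfying pattern of the check together with its value of that bit. The solutions correspond to the codewords, and $n=\Theta(m)$.

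In a *phase*, the adversary draws a uniform codeword. Fix $\lceil\beta m\rceil$ coordinates that are independent on the code. Round $r$ of the phase also forbids the wrong values of the first $r$ of these coordinates. It presents all its forbidden combinations in turn, $m$ times over. During a round, the algorithm either pays at least $m$ or rests for a whole pass on a solution.

The first solution on which it rests in round $r$ is wrong in coordinate $r+1$ with probability $1/2$. So any two consecutive rounds cost at least $\beta m/2$ in expectation. A phase costs the algorithm $\Omega(m^2)$ and costs OPT only $O(m)$. Repeating phases proves the lower bound.

The upper bound is a weighted majority argument [19]. Put weight $1$ on the initial matching. When an instance arrives, each unstable matching $M$ passes a fraction $(3n^2)^{-ch(M,M')}$ of its weight to each stable $M'$, and loses the rest. At most $n^{2h}$ matchings have $ch(M,M')=h$, so at least half of the weight of $M$ is lost.

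The algorithm keeps a matching distributed in proportion to the weights. The probability of a stable matching does not decrease in a step. So the algorithm needs to move only with the probability $\pi_t$ that its matching has become unstable. The final total weight is at most $\exp(-\sum_t\pi_t/2)$. It is at least $(3n^2)^{-\mathrm{OPT}}$, because some optimal sequence moves only when forced. Hence the expected cost is at most $n\sum_t\pi_t\le2n\ln(3n^2)\,\mathrm{OPT}$. ∎

## 8 Other Closure Properties

The competitive ratio in Theorem 3 rests only on closure under majority. We now determine all idempotent Boolean closure properties that allow a polylogarithmic ratio.

An operation $f$ on $\{0,1\}$ is *idempotent* if $f(a,\ldots,a)=a$. It is a *near-unanimity* operation if it has at least three arguments and returns $a$ whenever all but at most one of them equal $a$.

**Theorem 6.** *Fix a family $\mathcal C$ of idempotent Boolean operations. Let each request be an arbitrary nonempty subset of $\{0,1\}^m$ that is closed coordinatewise under $\mathcal C$, and let the cost be the Hamming distance. If $\mathcal C$ generates a near-unanimity operation, the optimal randomized ratio against an oblivious adversary is $O_{\mathcal C}(\log^5m)$. Otherwise it is $\Omega(m^{1/4})$.*

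*Proof.* By Post's classification [21], with the clause descriptions of [28], one of the following holds after possibly exchanging $0$ and $1$.

1. Every closed set is defined by a 2-CNF formula.
2. For a fixed $k$, every closed set is defined by implications between variables, unit clauses, and positive clauses of length at most $k$.
3. Every operation in $\mathcal C$ is generated by $a\oplus b\oplus c$.
4. Every operation in $\mathcal C$ is generated by $a\vee(b\wedge\neg c)$.

Case 1 or 2 holds if $\mathcal C$ generates a near-unanimity operation. Otherwise case 3 or 4 holds.

*Case 1* is Theorem 2.

*Case 2.* Add unused variables so that $\Lambda\ge k$. For each positive clause $S$, add to $\mathcal D(F)$ the inequality $\sum_{v\in S}d_{ov}\ge\Lambda$, which holds for the metric of every solution. In $K$, replace $\Gamma(p_v)$ by $\Gamma(d_{ov})$.

Lemmas 4 and 5 use only that $\Gamma$, $\Gamma'$ and $\Gamma''$ are bounded, so Theorem 1 is unchanged. Lemma 2 holds with $d_{ov}$ in place of $p_v$. As in Lemma 7, $\hat\alpha$ respects the implications, vanishes where $d_{ov}=0$, and equals $1$ where $d_{ov}\ge1$. Every positive clause contains a variable of the last kind. Make a variable $v$ true exactly when $\hat\alpha_v>U$. This satisfies the formula, and the cost is bounded as in Theorem 2.

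*Case 3.* Every affine subspace is a valid request. Draw a uniform word of the code used in Theorem 5. In round $r$, request the set of codewords that agree with it on the first $r$ independent coordinates. Each round costs at least $\beta m/2$ in expectation, while OPT pays at most $m$ for all $\lceil\beta m\rceil$ rounds. Repetition gives ratio $\Omega(m)$.

*Case 4.* Every subcube and every upward-closed set is a valid request. Take a prime $q=\Theta(\sqrt m)$ with $q^2\le m$, and use variables indexed by $\mathbb F_q^2$. Identify an assignment with its set of true variables. Let $k=\lfloor\sqrt q/2\rfloor$.

In a phase, draw a uniform polynomial of degree less than $k$. Each round $r=1,\ldots,k$ makes two requests. The first requires $k$ uniformly chosen columns to be false. The second requires the assignment to contain the graph of some polynomial of degree less than $k$ whose first $r$ coefficients are correct. By following the drawn polynomial, OPT pays at most $2q+2k^2=O(q)$ per phase after its first move.

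Let $S$ be the algorithm's assignment before a round. If $|S|\ge kq/4$, the first request costs at least $k^2/4=\Omega(q)$ in expectation.

Otherwise, fewer than $k$ graphs have half of their points in $S$. Indeed, two graphs share fewer than $k$ points, so $k$ such graphs would cover at least $kq/2-k^3/2\ge kq/4$ points of $S$. With probability at least $1-k/q$, none of these graphs has the correct $r$th coefficient, and then the round costs at least $q/2$.

A phase thus costs the algorithm $\Omega(kq)$ in expectation, and the ratio is $\Omega(k)=\Omega(m^{1/4})$. ∎

## 9 Conclusions and Future Work

A changing roommates market can be kept exactly stable, as long as it remains solvable, at an expected total distance within a polylogarithmic factor of the best possible in hindsight. Randomization is necessary for this, and no lattice structure is needed.

Three questions remain. The best ratio for this distance lies between $\log n$ and $\log^5n$. Our running time is a large polynomial, and we have not settled whether even one closest repair can be computed in $O(n^2)$ time, as asked in [14]. Finally, Corollary 1 and Theorem 5 leave one natural case undecided: is there a polylogarithmic ratio for the number of partner changes when the rankings are fixed but long?
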